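# Half a Logarithm: The Price of Position-Wise Analysis in Off-Policy Ranking Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy estimators for rankings add up one estimate per position. Jeunen and Gupta (2026) prove that an optimal additive baseline asymptotically dominates self-normalisation at each position, and leave the dependence between positions to future work. We determine how much this dependence can cost when lists of length $k$ are logged by a Plackett–Luce policy.

For long-tailed catalogues, dependence inflates variance by at most $(\frac12+o(1))\ln k$, and the constant $\frac12$ is exact. For arbitrary scores the worst case is $\Theta(\log k)$. With click probabilities at most $\bar\mu\le\frac12$, position-wise optimal baselines therefore lose at most a factor $O(1+\bar\mu\log k)$ to the jointly optimal ones. We construct problems where they lose this factor to self-normalisation itself. No rule that picks baselines from per-position weights and rewards has a better worst-case order.

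## 1 Introduction & Motivation

Off-Policy Evaluation (OPE) estimates the value of a new policy from data logged by an old one. Importance weighting gives unbiased but noisy estimates, and the usual remedies are self-normalisation and additive baselines. For single actions, the optimal baseline [5] is asymptotically at least as good as self-normalisation [9, 10].

Under the Item-Position Model (IPM) [11], a ranking estimator is a sum of $k$ single-action estimators. London et al. [12] self-normalise each of them, which gives SNIPM. Jeunen and Gupta [9] give each its own optimal baseline, and prove that the resulting $\beta^\star_\perp$-IPM estimator dominates SNIPM at every position. The same approximation has since been used for A/B-testing [8].

The error that matters is that of the sum. Position-wise tuning is justified for factored policies, such as those of Vlassis et al. [13], but a ranker that never repeats an item is generally not factored. The standard stochastic ranker is Plackett–Luce (PL), which samples from a softmax without replacement. We therefore need to compare the variance of a sum $\sum_j f_j(a_j)$ over the positions of a PL ranking with the sum of the individual variances.

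For uniform rankings of $N$ items, Hoeffding's variance formula [7] bounds this ratio by $N/(N-1)$. Unequal scores are harder, since even the inclusions of two items can be positively correlated [1]. Hájek's variance inequality [6] allows unequal distributions, but concerns products of an item coefficient and a monotone function of rank. Ben-Hamou et al. [3] treat a single function shared by all positions, with bounds in terms of its range. Borga et al. [4] prove limit theorems for patterns and inversions. None of these bounds the ratio for the position-dependent functions that importance weights produce.

This work contributes:

1. A non-asymptotic variance inequality for PL rankings. Its leading term is $\frac12\ln(1/\tau)$, where $\tau$ is the softmax mass outside the top $k$ items. A second bound, $O(\log k)$, holds for all scores.
2. A two-tier catalogue that attains the constant $\frac12$.
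3. Matching upper and lower bounds of order $1+\bar\mu\log k$ on the loss from position-wise baselines. In particular, the dominance result of [9] does not extend to the total error.

## 2 Off-Policy Ranking Evaluation, Background & Notation

We observe $n$ i.i.d. triples $(x,\mathbf a,\mathbf r)$. Each consists of a context, a list of $k$ distinct items drawn from the logging policy $\pi_0$, and one reward per position. For a target policy $\pi$, let $w_j=\pi(a_j\mid x,j)/\pi_0(a_j\mid x,j)$ be the ratio of item-position marginals. We assume common support and bounded weights, so that $\mathbb E[w_j\mid x]=1$. The goal is to estimate $\sum_jV_j$, where $V_j=\mathbb E[w_jr_j]$.

Rewards are clicks. Given $(x,\mathbf a)$, they are independent Bernoulli variables with means $\mu_j(x,a_j)\le\bar\mu\le\frac12$.

For $\boldsymbol\beta\in\mathbb R^k$, the $\boldsymbol\beta$-IPM estimator averages $\sum_j[\beta_j+w_j(r_j-\beta_j)]$ over the data. It is unbiased, and its Mean Squared Error (MSE) is $\sigma^2(\boldsymbol\beta)/n$, where
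$$
\sigma^2(\boldsymbol\beta)=\operatorname{Var}\Big(\sum_{j=1}^k w_j(r_j-\beta_j)\Big).
$$
The vector $\boldsymbol\beta^\star_\perp$ minimises the variance of each summand separately.

Each component of SNIPM equals the additive estimator with baseline $V_j$, up to a remainder with second moment $O(n^{-2})$ [9, proof of Thm. 3.1]. Hence $n\,\mathrm{MSE}(\mathrm{SNIPM})\to\sigma^2(\mathbf V)$, where $\mathbf V=(V_1,\dots,V_k)$.

The *inflation factor* $\Gamma$ of $\pi_0$ is the least constant such that
$$
\operatorname{Var}\Big(\sum_{j=1}^kf_j(a_j)\,\Big|\,x\Big)\le\Gamma\sum_{j=1}^k\operatorname{Var}\big(f_j(a_j)\mid x\big)
$$
for all contexts and all real functions $f_1,\dots,f_k$. Factored policies have $\Gamma\le1$, and Cauchy–Schwarz gives $\Gamma\le k$ for every policy. We fix the context and suppress it until Section 3.3.

A PL policy assigns scores $\lambda_i>0$ to a finite catalogue of at least $k$ items. It fills each position with an unused item, drawn with probability proportional to its score. Equivalently, it sorts independent exponential variables with rates $\lambda_i$ (see [4]). Deleting an item from a PL ranking therefore leaves a PL ranking of the others.

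Normalise the scores to sum to one, sort them as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$, and put
$$
\tau=\sum_{i>k}\lambda_{(i)},\qquad \varepsilon=\frac{\lambda_{(1)}}{\lambda_{(1)}+\tau}.
$$
Whatever was drawn before, no item has probability above $\varepsilon$ at any of the $k$ draws. We call a sequence of catalogues *long-tailed* if $\varepsilon\to0$, meaning that the tail as a whole far outweighs any single item. Since $1-\tau\le k\lambda_{(1)}$,
$$
1/\tau\le1+k\varepsilon/(1-\varepsilon).\tag{1}
$$
We write $H_k=\sum_{r=1}^k1/r$, with $H_0=0$.

## 3 Theoretical Contributions

### 3.1 Plackett–Luce logging inflates variance at most logarithmically

**Theorem 3.1 (Variance inequality for PL rankings).** *Every PL policy with $\tau>0$ satisfies*
$$
\Gamma\le(1-\varepsilon)^{-5}\Big(\sqrt{\tfrac12\ln(1/\tau)}+6\Big)^2.\tag{2}
$$
*Every PL policy, whatever its scores and catalogue size, satisfies $\Gamma\le324\,H_k$.*

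Drawing an item early pushes the items it overtakes down by one position. The proof expresses the effect of these shifts exactly, and then bounds it with a potential function.

*Proof.* We may assume $\mathbb Ef_j(a_j)=0$ for every $j$. Put $F=\sum_jf_j(a_j)$ and $\Sigma=\sum_j\mathbb Ef_j(a_j)^2$.

Let $S_m$ be the set of items available at position $m$, and $\Lambda_m$ their total score. Put $p_m(l)=\lambda_l\mathbf 1\{l\in S_m\}/\Lambda_m$. Write $\mathbb E_m$ for expectation given $a_1,\dots,a_{m-1}$, and call a quantity indexed by $m$ *predictable* if these draws determine it. For a function $y$ on items, $\bar y(S)$ is its score-weighted mean over $S$.

For a predictable array $u=(u_m(l))_{m<k}$, define
$$
|u|_m^2=\sum_lp_m(l)u_m(l)^2,\qquad \|u\|^2=\sum_{m<k}\mathbb E|u|_m^2,
$$
$$
(Tu)_j(l)=\mathbb E_j\sum_{m=j}^{k-1}\mathbf 1\{l\in S_m\}\,u_m(l).
$$

**Step 1: An exact variance formula.** Let $\bar F=\sum_j\mathbb E_jf_j(a_j)=\sum_{m<k}\bar f_{m+1}(S_{m+1})$. Then $F-\bar F$ is a sum of martingale differences, with variance at most $\Sigma$. For $l\in S_m$, define
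$$
g_m(l)=\bar f_{m+1}(S_m\setminus l)-\mathbb E_m\bar f_{m+1}(S_{m+1}).
$$

Fix the first $j-1$ draws and an item $l\in S_j$. Rank the whole catalogue, and then move $l$ up to position $j$. By the deletion property, the new ranking has the conditional law given $a_j=l$. For $m\ge j$, the move replaces $S_{m+1}$ by $S_m\setminus l$ if $l\in S_m$, and otherwise leaves it unchanged. Consequently,
$$
\mathbb E_j[\bar F\mid a_j=l]-\mathbb E_j\bar F=(Tg)_j(l).
$$
These are the increments of the martingale $\mathbb E_j\bar F$. Thus $\operatorname{Var}\bar F=\|Tg\|^2$, and
$$
\sqrt{\operatorname{Var}F}\le\sqrt\Sigma+\|Tg\|.\tag{3}
$$

**Step 2: Two bounds on $T$.** First consider an array of the form $p_m(l)u_m(l)$. Put $\xi_l=\sum_{m<k}\mathbf 1\{a_m=l\}u_m(l)$. For $l\in S_j$ we have $(T(pu))_j(l)=\mathbb E_j\xi_l$. Each item is drawn at most once, so Doob's $L^2$ maximal inequality gives
$$
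\|T(pu)\|^2=\sum_l\mathbb E\sum_{j<k}\mathbf 1\{a_j=l\}(\mathbb E_j\xi_l)^2\le4\sum_l\mathbb E\xi_l^2=4\|u\|^2.\tag{4}
$$

The second bound adapts the classical Riccati method for Hardy inequalities [2]. Let $s_m\ge0$ and $R_m>0$ be predictable scalars, and let $C>0$ be a constant, such that
$$
R_m-\mathbb E_mR_{m+1}\ge\frac{s_m^2\Lambda_m}{C}+\frac{R_m^2}{\Lambda_m}\qquad(m<k).\tag{5}
$$
We claim that $\|T(sv)\|^2\le C\|v\|^2$ for every predictable array $v$.

Put $D=T(sv)$ and $U_m=(\sum_l\lambda_lD_m(l)^2)^{1/2}$, with $D_k=0$. For $l\in S_m$ we have $D_m(l)=s_mv_m(l)+\mathbb E_mD_{m+1}(l)$, and $D_m$ vanishes off $S_m$. Minkowski's inequality gives $U_m\le s_m\sqrt{\Lambda_m}\,|v|_m+\mathbb E_mU_{m+1}$. By Cauchy–Schwarz,
$$
U_m^2\le\Big(\frac{s_m^2\Lambda_m}{C}+\mathbb E_mR_{m+1}\Big)\Big(C|v|_m^2+\mathbb E_m\frac{U_{m+1}^2}{R_{m+1}}\Big).
$$
By (5), the first factor is at most $R_m(1-R_m/\Lambda_m)\le(1/R_m+1/\Lambda_m)^{-1}$. Since $U_m^2/\Lambda_m=|D|_m^2$,
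$$
|D|_m^2+\frac{U_m^2}{R_m}\le C|v|_m^2+\mathbb E_m\frac{U_{m+1}^2}{R_{m+1}}.
$$
Taking expectations and summing over $m$ proves the claim.

Now put $e_m^2=\mathbb E_mf_{m+1}(a_{m+1})^2$, so that $\sum_m\mathbb Ee_m^2\le\Sigma$. Suppose that $g=pu+sv$, where $|u|_m\le\eta e_m$, $|v|_m\le\eta'e_m$, and (5) holds. Then (3), (4) and the claim give
$$
\sqrt{\operatorname{Var}F}\le\big(1+2\eta+\eta'\sqrt C\big)\sqrt\Sigma.\tag{6}
$$

**Step 3: The effect of one draw.** Fix $m<k$ and drop it from the notation, with $f=f_{m+1}$. Let $\operatorname{Var}_p$ and $\operatorname{Cov}_p$ refer to an item drawn from $p$. Put
$$
p^*=\max_lp_l<1,\qquad o_l=\frac{p_l}{1-p_l},\qquad d=\operatorname{Cov}_p(o,p).
$$
For any function $y$, with $\bar y=\bar y(S)$,
$$
\bar y(S\setminus l)=\bar y-o_l(y_l-\bar y).\tag{7}
$$
In particular, $g(l)=c-o_l(f_l-\bar f)$, where $c=\operatorname{Cov}_p(o,f)$.

Let $\kappa\ge1/(1-p^*)$. On $[0,p^*]$, the map $t\mapsto t/(1-t)$ has slope between $1$ and $\kappa^2$. The identity $\operatorname{Cov}_p(y,z)=\frac12\sum_{i,l}p_ip_l(y_i-y_l)(z_i-z_l)$ then gives
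$$
\operatorname{Var}_pp\le d\le\kappa^2\operatorname{Var}_pp,\qquad\operatorname{Var}_po\le\kappa^2d.\tag{8}
$$
Item $l$ has conditional probability at least $p_l(1-p_l)\ge p_l/\kappa$ of taking position $m+1$. Hence $\operatorname{Var}_pf\le\kappa e^2$, and
$$
|c|\le\kappa^{3/2}\sqrt d\,e,\qquad\Big|\frac{f-\bar f}{1-p}\Big|_m\le\kappa^{3/2}e.\tag{9}
$$

**Step 4: Proof of (2).** Take $\kappa=1/(1-\varepsilon)$ and $L=\ln(1/\tau)$. Put
$$
q_1=\sum_lp_l^2,\qquad q_2=\sum_lp_l^3,\qquad\hat p=\frac{q_2}{q_1},\qquad\omega=1-\frac{q_1^2}{q_2}\in[0,1).
$$
Direct calculation shows that
$$
\sum_lp_l(1-p_l/\hat p)^2=\omega,\qquad\operatorname{Var}_pp=\omega q_2=\omega(1-\omega)\hat p^2\le\hat p^2/4.
$$
Write $g=pu+sv$, with
$$
u(l)=\frac c{\hat p}-\frac{f_l-\bar f}{1-p_l},\qquad s=\sqrt{\omega d},\qquad v(l)=\frac cs\Big(1-\frac{p_l}{\hat p}\Big).
$$
If $s=0$, then $p$ is uniform on $S$ and $c=0$, and we take $v=0$. By (8) and (9), we may use $\eta=\frac32\kappa^{5/2}$ and $\eta'=\kappa^{3/2}$.

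It remains to construct $R$. Let $A=1+\sqrt L/8$ and $\gamma=\frac12+\frac1{16A}\le A$. Define
$$
B(S)=\bar\lambda(S)-\frac{\bar\lambda(S)^3}{2\,\overline{\lambda^2}(S)},\qquad R_m=\psi_mB(S_m),
$$
$$
\psi_1=\frac1{2A},\qquad\psi_{m+1}=\psi_m\big(1-\gamma\psi_mp_m(a_m)\big).
$$
Then $0<\gamma\psi_m\le\frac12$. Both sides of (5) scale linearly with the scores, so we may check it with $\Lambda_m=1$. In that case $\lambda=p$ on $S$, and $B=q_1(1+\omega)/2>0$.

The function $(y,z)\mapsto y-y^3/(2z)$ is concave on $(0,\infty)^2$. Its tangent plane at $(q_1,q_2)$, combined with (7), gives
$$
B(S\setminus l)\le B-o_l(\zeta_l-\bar\zeta),\qquad\zeta_l=\omega p_l+\frac{1-\omega}{2\hat p}\,p_l(p_l-\hat p).
$$
The variable $p_l(p_l-\hat p)$ has mean zero under $p$, and has the sign of $p_l-\hat p$. Its covariance with any increasing function of $p_l$ is therefore nonnegative. One such function is
$$
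\chi_l=\psi(1-\gamma\psi p_l)\,o_l=\psi(1-\gamma\psi)\,o_l+\gamma\psi^2p_l.
$$
It follows that
$$
\begin{aligned}
R_m-\mathbb E_mR_{m+1}&\ge\gamma\psi^2q_1B+\operatorname{Cov}_p(\chi,\zeta)\\
&\ge\gamma\psi^2q_1B+\psi\omega d-\gamma\psi^2\omega\,(d-\operatorname{Var}_pp).
\end{aligned}
$$
Next, $\frac\omega2-\frac1{16A}\le A\omega^2$, $B\le q_1$ and $q_1^2\le q_2$. Therefore
$$
R_m^2-\gamma\psi^2q_1B=\psi^2Bq_1\Big(\frac\omega2-\frac1{16A}\Big)\le A\psi^2\omega\operatorname{Var}_pp.
$$
Combining the last two displays with $\gamma\le A$ and $d\ge\operatorname{Var}_pp$ yields
$$
R_m-\mathbb E_mR_{m+1}-R_m^2\ge s^2(\psi-A\psi^2).\tag{10}
$$

Finally, with $t=p_m(a_m)$,
$$
\frac1{\psi_{m+1}}-\frac1{\psi_m}\le\frac{\gamma t}{1-t/2}\le-\gamma\ln(1-t)=\gamma\ln\frac{\Lambda_m}{\Lambda_{m+1}}.
$$
Since $\Lambda_k/\Lambda_1\ge\tau$, the quantity $y=1/\psi_m$ always lies in $[2A,2A+\gamma L]$. Hence $\psi-A\psi^2=(y-A)/y^2\ge1/(y+2A)$. By (10), condition (5) holds with
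$$
C=4A+\gamma L\le\tfrac12L+\sqrt L+4\le\big(\sqrt{L/2}+2\big)^2.
$$
Substituting into (6) proves (2).

**Step 5: Arbitrary scores.** We choose the decomposition according to $p^*$.

- If $p^*\le\frac12$, take $u=-(f-\bar f)/(1-p)$, $s^2=8d$ and $v=c/s$, with $v=0$ if $d=0$. Apply (9) with $\kappa=2$.
- If $p^*>\frac12$, take $u=0$, $s=1$ and $v=g$. Jensen's inequality gives $|g|_m\le e$.

In both cases we may use $\eta=\sqrt8$ and $\eta'=1$.

Let $\lambda_m^*$ be the largest score in $S_m$, and put
$$
\Phi_m=8\bar\lambda(S_m)+4\min\{\Lambda_m,2\lambda_m^*\}\le16\lambda_m^*.
$$
By (7), the expected decrease of $\bar\lambda$ is $\Lambda_md\ge0$. The minimum never increases. When $p^*>\frac12$ it equals $\Lambda_m$, and its expected decrease is at least $(p^*)^2\Lambda_m\ge\Lambda_m/4$. Thus $\Phi_m-\mathbb E_m\Phi_{m+1}\ge s_m^2\Lambda_m$.

Next, put
$$
n_m(y)=\min\big\{k-m,\ \#\{l\in S_m:\lambda_l>y\}\big\},\qquad\Psi_m=\int_0^\infty H_{n_m(y)}\,dy\le H_k\lambda_m^*.
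$$
The count $n_m(y)$ never increases with $m$. For $y<\lambda_m^*$, the next draw has score above $y$ with probability at least $n_m(y)\,y/\Lambda_m$, and the integrand then falls by $1/n_m(y)$. Hence $\Psi_m-\mathbb E_m\Psi_{m+1}\ge(\lambda_m^*)^2/(2\Lambda_m)$.

Take $C=128H_k$ and $R_m=(\Phi_m+16\Psi_m/H_k)/C$. Then $R_m\le\lambda_m^*/(4H_k)$, and
$$
R_m-\mathbb E_mR_{m+1}\ge\frac{s_m^2\Lambda_m}C+\frac{(\lambda_m^*)^2}{16H_k^2\Lambda_m},
$$
which implies (5). By (6), $\sqrt\Gamma\le1+2\sqrt8+\sqrt{128H_k}\le18\sqrt{H_k}$. ∎

### 3.2 The constant $\frac12$ cannot be improved

Let $K=\lfloor k/2\rfloor$ and $M=\lceil\ln^2k\rceil$. The *two-tier catalogue* has $K$ head items of score $1$ and $N$ tail items of score $M/N$. Let $\ell_j$ indicate that $a_j$ is a tail item, and put $\phi_j=\mathbb E\ell_j$.

As $N\to\infty$, the law of $\boldsymbol\ell=(\ell_1,\dots,\ell_k)$ converges to that of a *limit chain*. With $h$ head items left, this chain draws from the tail with probability $M/(M+h)$. We fix an even $N\ge2k$ for which the two laws are within $k^{-10}$ in total variation.

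About $M\ln k$ tail items are drawn before the head runs low. Fluctuations in this count shift the whole transition from head to tail, although that transition spans only about $M$ positions.

**Proposition 3.2 (Variance across the transition).** *Fix $0<\alpha<\alpha'<1$ and let $k\to\infty$. There is a set $J$ of $\Theta(M)$ positions on which $\alpha-o(1)\le\phi_j\le\alpha'+o(1)$, such that for every fixed continuous $\theta:(0,1)\to\mathbb R$,*
$$
\sum_{j\in J}\operatorname{Var}\big(\theta(\phi_j)\ell_j\big)=M\Big(\int_\alpha^{\alpha'}\frac{\theta(u)^2}u\,du+o(1)\Big),\tag{11}
$$
$$
\operatorname{Var}\Big(\sum_{j\in J}\theta(\phi_j)\ell_j\Big)\ge M\ln k\,\bigg(\Big(\int_\alpha^{\alpha'}\theta(u)\,du\Big)^2-o(1)\bigg).\tag{12}
$$

*Proof.* Passing to the limit chain changes the marginals of $\boldsymbol\ell$, and the variance of any combination with bounded coefficients, by $O(k^{-8})$. We therefore work with the limit chain, continued indefinitely. The numbers $G_h$ of tail draws made while $h$ head items remain are independent geometric variables. They have means $M/h$ and variances $M/h+M^2/h^2$.

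**Step 1: The shift.** Fix an integer $b\ge1$ with $1/(1+b)<\alpha$. The number of draws until $bM$ head items remain is $Q=\sum_{h=bM+1}^K(1+G_h)$. It satisfies
$$
\mathbb EQ\le K+MH_K,\qquad\operatorname{Var}Q=(1+o(1))M\ln k=o(M^2).
$$
These $G_h$ have means at most one, so their third absolute central moments are $O(M/h)$. By Lyapunov's theorem, $Q$ is asymptotically normal.

**Step 2: The transition.** The chain after time $Q$ is independent of $Q$. Let $h_s$ be the number of head items left just before its $s$-th draw.

For fixed $0<y\le b$, the time needed to reach $\lceil yM\rceil$ head items has mean $M(b-y+\ln(b/y))+O(1)$ and variance $O(M)$. Define $y(t)$ by $t=b-y+\ln(b/y)$. Chebyshev's inequality and monotonicity show that $h_s/M-y(s/M)\to0$ in probability, uniformly for bounded $s/M$.

The function $\varphi(t)=1/(1+y(t))$ increases from $1/(1+b)$ to $1$, and $\varphi'=\varphi^2(1-\varphi)$. The $s$-th draw is a tail item with probability $\rho(s)=\mathbb E[M/(M+h_s)]$, and
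$$
\rho(s+1)-\rho(s)=\mathbb E\Big[\frac{h_s}{M+h_s}\cdot\frac M{(M+h_s)(M+h_s-1)}\Big].
$$
Thus, uniformly for bounded $s/M$,
$$
\rho(s)=\varphi(s/M)+o(1),\qquad M\big(\rho(s+1)-\rho(s)\big)=\varphi'(s/M)+o(1).\tag{13}
$$

**Step 3: The two variances.** Put $t_j=(j-\mathbb EQ)/M$, and let $J$ consist of the $j$ with $\varphi^{-1}(\alpha)\le t_j\le\varphi^{-1}(\alpha')$. For large $k$, these are $\Theta(M)$ positions in $\{1,\dots,k\}$.

Since $\operatorname{Var}Q=o(M^2)$, (13) gives $\phi_j=\varphi(t_j)+o(1)$ uniformly on $J$. The left side of (11), divided by $M$, therefore converges to $\int\theta(\varphi)^2\varphi(1-\varphi)\,dt$. The substitution $u=\varphi(t)$ proves (11).

For $q<\min J$, the sum in (12) has conditional mean $Z(q)=\sum_{j\in J}\theta(\phi_j)\rho(j-q)$ given $Q=q$. Put $I=\int_\alpha^{\alpha'}\theta(u)\,du$. By (13),
$$
Z(q)-Z(q+1)=I+o(1),
$$
uniformly for $q$ within any fixed number of standard deviations of $\mathbb EQ$. The conditional mean, centred at $Z(\lfloor\mathbb EQ\rfloor)$ and divided by $\sqrt{\operatorname{Var}Q}$, therefore converges in law to $\mathcal N(0,I^2)$. Variance is lower semicontinuous under convergence in law, and taking a conditional mean cannot increase it. This proves (12). ∎

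**Theorem 3.3 (Exact leading constant).** *As $k\to\infty$, every long-tailed sequence of PL policies has $\Gamma\le(\frac12+o(1))\ln k$. The two-tier catalogues are long-tailed and satisfy*
$$
\Gamma=(\tfrac12+o(1))\ln k=(\tfrac12+o(1))\ln(1/\tau).
$$

*Proof.* The upper bound follows from (1) and (2).

In the two-tier catalogue, the items outside the top $k$ have total score between $M/2$ and $M$. Hence $\varepsilon\le2/M$ and $\ln(1/\tau)\sim\ln k$. Proposition 3.2 with $\theta(u)=u$ gives $\liminf\Gamma/\ln k\ge(\alpha'^2-\alpha^2)/2$. Now let $\alpha\to0$ and $\alpha'\to1$. ∎

### 3.3 $\beta^\star_\perp$-IPM is within a logarithm of the global optimum

**Theorem 3.4 (From position-wise to total error).** *For every logging and target policy,*
$$
\sigma^2(\boldsymbol\beta^\star_\perp)\le\Big(1+\frac{\bar\mu}{1-\bar\mu}\,\Gamma\Big)\min_{\boldsymbol\beta}\sigma^2(\boldsymbol\beta).
$$
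*Under PL logging, $\beta^\star_\perp$-IPM is therefore within a factor $O(1+\bar\mu\log k)$ of the jointly optimal baselines, and asymptotically of SNIPM.*

*Proof.* The law of total variance gives
$$
\sigma^2(\boldsymbol\beta)=\sigma_0^2+\mathbb E\operatorname{Var}\Big(\sum_jw_j(\mu_j-\beta_j)\,\Big|\,x\Big),
$$
where
$$
\sigma_0^2=\operatorname{Var}\Big(\sum_j\mathbb E[w_j\mu_j\mid x]\Big)+\sum_j\mathbb E\big[w_j^2\mu_j(1-\mu_j)\big]
$$
does not depend on $\boldsymbol\beta$.

The same decomposition at a single position shows that $\beta^\star_{\perp,j}$ minimises $\mathbb E\operatorname{Var}(w_j(\mu_j-\beta_j)\mid x)$. Comparing with $\beta_j=0$ bounds this minimum by
$$
\mathbb E[w_j^2\mu_j^2]\le\frac{\bar\mu}{1-\bar\mu}\,\mathbb E\big[w_j^2\mu_j(1-\mu_j)\big].
$$
By the definition of $\Gamma$, we get $\sigma^2(\boldsymbol\beta^\star_\perp)\le(1+\Gamma\bar\mu/(1-\bar\mu))\sigma_0^2$. Finally, $\sigma_0^2\le\sigma^2(\boldsymbol\beta)$ for every $\boldsymbol\beta$. ∎

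### 3.4 No position-wise baseline avoids the logarithm

**Theorem 3.5 (Failure of dominance for the total).** *There are absolute constants $c_0>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $0<\bar\mu\le\frac12$, there are two problems, I and II, that share a PL logging policy, a target policy, and the law of $(w_j,r_j)$ at every position, such that:*

1. *In problem I, $\sigma^2(\boldsymbol\beta^\star_\perp)\ge c_0\,\bar\mu\ln k\cdot\sigma^2(\mathbf V)$.*
2. *In problem II, $\sigma^2(\mathbf V)\ge c_0\,\bar\mu\ln k\cdot\sigma^2(\boldsymbol\beta^\star_\perp)$.*
3. *Every $\boldsymbol\beta\in\mathbb R^k$ satisfies $\sigma^2(\boldsymbol\beta)\ge c_0\,\bar\mu\ln k\cdot\min\{\sigma^2(\mathbf V),\sigma^2(\boldsymbol\beta^\star_\perp)\}$ in at least one of the two problems.*

*If the logging policy need not be PL, the same holds with $k$ in place of $\ln k$.*

A rule that selects baselines from the per-position laws of $(w_j,r_j)$ must return the same vector in both problems, so part 3 applies to it. Estimating that vector consistently does not help, as this changes the value estimate by only $o_P(n^{-1/2})$.

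*Proof.* **Step 1: Policies.** Use a single context and log with the two-tier catalogue. Take $J$ from Proposition 3.2 with $\alpha=0.4$ and $\alpha'=0.6$, so that $\frac13\le\phi_j\le\frac23$ on $J$ for large $k$.

Split the tail into equal halves $\mathcal T_0$ and $\mathcal T_1$. With probability $\frac12$ the target policy follows $\pi_0$, and otherwise it shows a uniformly random list from $\mathcal T_1$. Then $w_j=\frac12+1/\phi_j$ on $\mathcal T_1$, and $w_j=\frac12$ elsewhere.

**Step 2: Clicks.** Put $\delta=\bar\mu/8$. Click probabilities are zero outside $J$. For $j\in J$ they are as follows.

| Problem | Head | $\mathcal T_0$ | $\mathcal T_1$ |
|---|---|---|---|
| I | $5\delta$ | $4\delta-2\delta(1-\phi_j)/\phi_j$ | $4\delta+4\delta/(2+\phi_j)$ |
| II | $4\delta$ | $4\delta$ | $4\delta+4\delta/(2+\phi_j)$ |

All entries lie in $[0,\bar\mu]$. In both problems the click probability given $a_j\notin\mathcal T_1$ is $4\delta$, so the laws of $(w_j,r_j)$ agree.

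For $j\in J$, direct calculation gives $V_j=5\delta$. Consider the centred variable $Y_j=\beta_j+w_j(r_j-\beta_j)-V_j$. At $\beta_j=6\delta$, it has mean zero given $w_j=\frac12$. Since $w_j$ takes only two values, $Y_j$ is then uncorrelated with $w_j$. Hence $\beta^\star_{\perp,j}=6\delta$. Outside $J$ we have $V_j=\beta^\star_{\perp,j}=0$.

**Step 3: Conditioning on the tiers.** Given $\boldsymbol\ell$, the tail items shown form a uniform sample without replacement. So $\mathbb E[Y_j\mid\boldsymbol\ell]$ depends only on $\ell_j$. Evaluating it at $\ell_j=0$ and using $\mathbb EY_j=0$ gives, for $j\in J$,
$$
\begin{aligned}
\mathbb E^{\rm I}[Y_j\mid\boldsymbol\ell]&=\tfrac12(\beta_j-5\delta)(1-\ell_j/\phi_j),\\
\mathbb E^{\rm II}[Y_j\mid\boldsymbol\ell]&=\tfrac12(\beta_j-6\delta)(1-\ell_j/\phi_j).
\end{aligned}\tag{14}
$$

Take $\boldsymbol\beta=\mathbf V$ in problem I, or $\boldsymbol\beta=\boldsymbol\beta^\star_\perp$ in problem II. Then these conditional means vanish, and $Y_j=0$ outside $J$. On $J$ we have $w_j\le\frac72$, so click noise contributes variance $O(\bar\mu|J|)$.

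The terms $w_j(\mu_j-\beta_j)$ are $O(\bar\mu)$ and are constant on the head. Given $\boldsymbol\ell$, two of them at distinct tail positions have covariance $O(\bar\mu^2/N)$. Their sum thus has conditional variance $O(\bar\mu^2|J|)$. Therefore
$$
\sigma^2_{\rm I}(\mathbf V)=O(\bar\mu M),\qquad\sigma^2_{\rm II}(\boldsymbol\beta^\star_\perp)=O(\bar\mu M).\tag{15}
$$

**Step 4: The lower bounds.** For any $\boldsymbol\beta$, the terms outside $J$ agree in the two problems. By (14), the conditional means of $\sum_jY_j$ therefore differ by
$$
\Delta=\frac\delta2\sum_{j\in J}(1-\ell_j/\phi_j).
$$
Proposition 3.2 with $\theta(u)=1/u$ gives $\operatorname{Var}\Delta=\Omega(\bar\mu^2M\ln k)$.

For $\boldsymbol\beta^\star_\perp$ in problem I, the conditional mean is exactly $\Delta$. For $\mathbf V$ in problem II, it is $-\Delta$. For general $\boldsymbol\beta$, the triangle inequality gives $\sigma_{\rm I}(\boldsymbol\beta)+\sigma_{\rm II}(\boldsymbol\beta)\ge\sqrt{\operatorname{Var}\Delta}$. Together with (15), these facts prove parts 1–3.

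For the last statement, take $k$ head items and $2k$ tail items. Let $\pi_0$ choose one tier by a fair coin and show a uniformly random list from it. The argument applies with $J=\{1,\dots,k\}$ and $\phi_j=\frac12$. Now $\operatorname{Var}\Delta=\delta^2k^2/4$, and the variances in (15) are $O(\bar\mu k)$. ∎

### 3.5 Discussion & Practical Takeaway

By Theorems 3.4 and 3.5, the worst-case price of position-wise baselines is $\Theta(1+\bar\mu\log k)$ under PL logging and $\Theta(1+\bar\mu k)$ under arbitrary logging. The linear price already occurs for a mixture of two uniform rankers. Joint estimation of the baselines can therefore matter far more for such mixtures than for a single softmax ranker. For the latter, $\tau$ and $\varepsilon$ can be computed from the scores before any clicks are collected.

Theorem 3.4 needs some reward noise. To see this, log uniform permutations of three items, and let the target be an equal mixture of this policy and the identity ranking. Take deterministic rewards $r_j=\frac12+z(a_j)/w_j$, with $z=(\frac14,-\frac14,0)$. Then $V_j=\frac12$ and $\beta^\star_{\perp,j}=\frac12+z(j)$. This gives $\sigma^2(\mathbf V)=0$, whereas $\sigma^2(\boldsymbol\beta^\star_\perp)=3/64$.

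Our results describe growth in $k$. We have not optimised the lower-order terms, and for short lists the trivial bound $\Gamma\le k$ is smaller than those of Theorem 3.1. The constant $\frac12$ is proved exact for the inflation factor of long-tailed catalogues. The comparisons between estimators are tight only up to constants.

## 4 Conclusions & Outlook

Position-wise dominance over self-normalisation does not carry over to the value of the whole ranking, even under Plackett–Luce logging. It survives up to a factor of order $1+\bar\mu\log k$, and no position-wise choice of baselines comes closer to the global optimum in the worst case. The cause is the common shift that early draws impose on later positions. For long-tailed catalogues, this shift inflates variance by $(\frac12+o(1))\ln k$ in the worst case.

Two questions remain open. The first is whether $\frac12$ is also the leading constant when a single item can dominate a draw. The second is whether a logarithmic bound holds for other random-utility rankers, such as those with Gaussian noise.
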